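\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\THR}{\mathsf{THR}}
\newcommand{\SYM}{\mathsf{SYM}}
\newcommand{\MAJ}{\mathsf{MAJ}}
\newcommand{\XA}{\mathrm{XA}}
\newcommand{\Samp}{\mathrm{Samp}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fooling Depth-Two Threshold Circuits Up To The Kane--Williams Bound\\
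(Or: How To Switch A Layer Of Halfspaces)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kane and Williams proved in 2016 that a function in $\mathsf P$ requires depth-two threshold circuits with $n^{3/2-o(1)}$ gates and $n^{5/2-o(1)}$ wires. These are still the best exponents known for $\mathsf P$. Pseudorandom generators have lagged behind: they handled $n^{1-\varepsilon}$ gates or $n^{2-\varepsilon}$ wires.

We close this gap. For every constant $\varepsilon>0$ we construct a polynomial-time generator with seed length $n^{1-\delta}$ and error $2^{-n^{\delta}}$, where $\delta=\Omega(\varepsilon^2)$, for depth-two threshold circuits with $n^{3/2-\varepsilon}$ gates or $n^{5/2-\varepsilon}$ wires and arbitrary real weights. We also show that these circuits compute an XOR of copies of Andreev's function with accuracy at most $\frac12+2^{-n^{\delta}}$. At this size only a polynomially small advantage was known.

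The proof follows the plan of Ding's recent lower bound for Top-$k$ sparse attention: switch the lower part of the computation, and compress the upper part without simplifying it. The new ingredient is a \emph{Halfspace Switching Lemma}. It rests on a Littlewood--Offord inequality bounding the probability that $d$ halfspaces are shattered on a random subcube.
\end{abstract}

\section{Introduction}

A depth-two threshold circuit, or $\THR\circ\THR$ circuit, is a neural network with one hidden layer, step activations and arbitrary real weights. Kane and Williams~\cite{KW} showed that such a circuit needs $\tilde\Omega(n^{3/2})$ gates and $\tilde\Omega(n^{5/2})$ wires to compute Andreev's function. For functions in $\mathsf P$, only the logarithmic factors have improved since (see \cite[Section~1.3]{Tomar}).

Lower bounds proved by random restrictions often lead to two stronger results at nearly the same circuit size: an exponentially small correlation bound, and a pseudorandom generator. This happened for De Morgan formulas~\cite{KR,IMZ,HHTT} and for constant-depth threshold circuits with slightly superlinearly many wires~\cite{CSS,HHTT}. To our knowledge, neither result has been obtained at the Kane--Williams size. As Table~\ref{tab:prior} shows, the known generators fall short by a factor of $\sqrt n$, in gates and in wires alike.

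\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Size of the $\THR\circ\THR$ circuit} & \textbf{Result} & \textbf{Error or advantage}\\
\midrule
Kane--Williams~\cite{KW} & $n^{3/2-\varepsilon}$ gates or $n^{5/2-\varepsilon}$ wires & hard function & $n^{-\Omega(\varepsilon)}$\\
Servedio--Tan~\cite{ST} & $n^{2-\varepsilon}$ wires & generator & $1/\mathrm{poly}(n)$\\
Hatami et al.~\cite{HHTT} & $n^{1-\varepsilon}$ gates or $n^{1+\Omega(1)}$ wires & generator & $2^{-n^{\Omega(1)}}$\\
This paper & $n^{3/2-\varepsilon}$ gates or $n^{5/2-\varepsilon}$ wires & both & $2^{-n^{\Omega(1)}}$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time hard functions and generators. All seed lengths are $n^{1-\Omega(1)}$.}
\label{tab:prior}
\end{table}

This paper answers the following question affirmatively.
\begin{center}
\emph{Can depth-two threshold circuits be fooled, with exponentially small error,\\ all the way up to the Kane--Williams exponents?}
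\end{center}

\paragraph{Beyond shrinkage in expectation.}
A random restriction with $D$ alive variables leaves a halfspace non-constant with probability $O(D/\sqrt n)$~\cite{KW}. A layer of $m$ halfspaces therefore shrinks to $O(mD/\sqrt n)$ gates on average. The arguments for formulas need shrinkage with very high probability, and here that is false. If the $m$ gates are tiny perturbations of majority, then with probability about $D/\sqrt n$ all of them survive together. A generator built from the restriction uses it $n/D$ times, so the failure probabilities add up to more than~$1$. We need a weaker notion of simplification that holds almost always and still saves the whole factor $\sqrt n$.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{A pseudorandom generator (Theorem~\ref{thm:prg}).}
We fool $\THR\circ\THR$ and $\SYM\circ\THR$ circuits with $n^{3/2-\varepsilon}$ gates or $n^{5/2-\varepsilon}$ wires, with seed length $n^{1-\delta}$ and error $2^{-n^\delta}$. The output gate may even be replaced by a circuit of any depth with $n^{1-\varepsilon}$ threshold and symmetric gates.

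\item \textbf{A strong average-case lower bound (Theorem~\ref{thm:corr}).}
The same circuits have advantage at most $2^{-n^\delta}$ on an XOR of copies of Andreev's function. By comparison, the bound of~\cite{KW} for advantage $\eta$ is $\tilde\Omega(\eta^3n^{3/2})$ gates, which is superlinear only for $\eta>n^{-1/6}$.

\item \textbf{A Halfspace Switching Lemma (Lemma~\ref{lem:switch}).}
Restrict an arbitrary function $\Phi$ of $m$ halfspaces to a random $D$-dimensional subcube. Except with probability $e\,2^{-t}$, the result is a signed sum of $m^{O(t)}$ terms. Each term is the product of a conjunction of $O(t)$ halfspaces and a copy of $\Phi$ in which all but $O(mD^3/\sqrt n)$ inputs are constants.

\item \textbf{A shattering bound (Lemma~\ref{lem:shatter}).}
Any $d$ halfspaces take all $2^d$ joint values on the subcube with probability at most $(O(D^2/\sqrt n))^d$. No regularity or independence is assumed of their weight vectors.
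\end{itemize}

We do not improve the worst-case exponents at depth two, and we have not optimized $\delta$.

\subsection{Implications for Depth Three and for Top-$k$ Selection}

\paragraph{Depth three.}
Kane and Williams also proved lower bounds for $\MAJ\circ\THR\circ\THR$ circuits with $n^{3/2-o(1)}$ gates in total. An exponentially small correlation bound lets us give the budget $n^{3/2-\varepsilon}$ to \emph{each} depth-two subcircuit. We obtain exponential size lower bounds for such circuits with middle fan-in $n^{3/2-\varepsilon}$ (Corollary~\ref{cor:main}(a)). The communication method~\cite{Nisan} requires sublinear middle fan-in.

\paragraph{Selection with dense scores.}
In the first layer of Ding's model~\cite{Ding}, a score depends on two input bits. In a $k$-nearest neighbor classifier~\cite{HLT,DPR}, it is an affine function of all of them. Our errors are small enough to sum over the identity of the $k$-th ranked item. Both theorems therefore extend to Top-$k$ votes with affine scores (Corollary~\ref{cor:main}(b)).

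\subsection{Related Work}

\paragraph{Generators for threshold circuits.}
The closest work is that of Hatami, Hoza, Tal and Tell~\cite{HHTT}. They also face the failure of concentration. They obtain exponentially small failure probability by letting the restricted circuit simplify to a decision tree with threshold queries. Our signed sums play a similar role. The generator of Servedio and Tan~\cite{ST} is described in~\cite{Tell}, where Tell derandomizes the restriction lemma of~\cite{KW} to handle very biased depth-two circuits with $n^{3/2-\Omega(1)}$ wires.

More halfspaces can be handled under special top functions, such as AND~\cite{OST} or a De Morgan formula of subquadratic size~\cite{KKLMO}. Neither covers a majority of superlinearly many halfspaces. Generators for thresholds of halfspaces are also studied in the recent preprint~\cite{QYZZ}, whose parameters we have not compared with ours.

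\paragraph{Lower bounds for larger uniform classes.}
The algorithmic method gives larger exponents for functions in $\mathsf{E}^{\mathsf{NP}}$. The bound $n^{2-\varepsilon}$ of~\cite{ACW,Tamaki} was raised to $n^{2.5-\varepsilon}$ gates by Chen, Tal and Wang~\cite{CTW}, and later work is surveyed in~\cite{Tomar}. These arguments do not give a polynomial-time hard function or generator.

\paragraph{Switching and compression.}
Our starting point is Ding's average-case lower bound for sparse attention~\cite{Ding}. It combines Andreev's method~\cite{Andreev} with a switching lemma for the first $k$ satisfied terms of a list. Kumar~\cite{Kumar} had proved a related lemma for gates that count up to $k$. Section~\ref{sec:lineage} says what we take from these and other sources.

\section{Formal Model and Main Results}

Inputs lie in $\pmo^n$, gates output $0$ or $1$, and logarithms are to base~$2$. A \emph{halfspace} is a function $\ind{L(x)>0}$ with $L$ affine. Since the cube is finite, non-strict inequalities and complements also give halfspaces, and we may take $L$ to be nonzero on the cube. A random string $x$ \emph{fools} $f$ with error $\eta$ if $\E f(x)$ is within $\eta$ of the uniform average of $f$. We write $x\cdot y$ for the coordinatewise product.

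\subsection{Circuits over a Layer of Halfspaces}

One class covers both the gate bound and the wire bound.

\begin{definition}\label{def:class}
For $\varepsilon\in(0,\frac12]$, a circuit in $\calC_\varepsilon(n)$ has $n$ inputs and the following gates.
\begin{enumerate}[itemsep=1pt]
\item At most $n^{3/2-\varepsilon}$ \emph{wide gates}, each a halfspace of the inputs.
\item At most $n^3$ \emph{narrow gates}, each an arbitrary Boolean function of at most $n^{1-\varepsilon}$ inputs.
\item At most $n^{1-\varepsilon}$ \emph{upper gates}, each reading wide gates, narrow gates and earlier upper gates. An upper gate is either a threshold gate with real weights or a symmetric gate with at most $n^3$ incoming wires. The last upper gate is the output.
\end{enumerate}
\end{definition}

\begin{remark}[Depth-two circuits]
For large $n$, the class $\calC_\varepsilon(n)$ contains all $\THR\circ\THR$ and $\SYM\circ\THR$ circuits with $n^{3/2-\varepsilon}$ gates. It also contains those with $n^{5/2-2\varepsilon}$ wires, because at most $n^{3/2-\varepsilon}$ of their bottom gates have fan-in above $n^{1-\varepsilon}$. An input read directly by the top gate is treated as a narrow gate.
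\end{remark}

\subsection{The Generator and the Hard Function}

Throughout, $\varepsilon\in(0,\frac12]$ is a constant, and
\[
\gamma=\varepsilon^2/30,\qquad \delta=\varepsilon^2/100=0.3\gamma .
\]

\begin{theorem}[Pseudorandom Generator]\label{thm:prg}
For all sufficiently large $n$ there is a generator with seed length at most $n^{1-\delta}$, computable in time $\mathrm{poly}(n)$, whose output fools every circuit in $\calC_\varepsilon(n)$ with error $2^{-n^\delta}$.
\end{theorem}

\begin{definition}[XOR of Andreev Functions]\label{def:xa}
Let $N=2^\ell$, $s=\lfloor N/\ell\rfloor$ and $r=\lceil N^{\gamma/2}\rceil$. The input consists of $r$ tables $T_1,\dots,T_r:\pmo^\ell\to\pmo$ and $r\ell$ address blocks $x^{(b,i)}\in\pmo^s$, for $b\in[r]$ and $i\in[\ell]$. Its length is $n=rN+r\ell s$. Let $S_{b,i}$ be the product of the entries of $x^{(b,i)}$, and put
\[
\XA(T,x)=\prod_{b=1}^r T_b(S_{b,1},\dots,S_{b,\ell}).
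\]
\end{definition}

The function $\XA$ is balanced and computable in polynomial time. We identify its values $+1$ and $-1$ with the outputs $1$ and $0$. The accuracy of a circuit $C$ on uniform inputs is then $\frac12+\E[C\cdot\XA]$.

\begin{theorem}[Strong Average-Case Lower Bound]\label{thm:corr}
For all sufficiently large $N$, every $C\in\calC_\varepsilon(n)$ satisfies $|\E[C\cdot\XA]|\le 2^{-n^\delta}$.
\end{theorem}

A \emph{Top-$k$ vote} with $m$ items has affine scores $L_1,\dots,L_m$, a fixed tie-breaking order and real weights $c_1,\dots,c_m$. It outputs $1$ when the weights of the $k$ highest-scoring items have nonnegative sum. The next corollary is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:main}
The following hold for large $n$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\XA$ is a majority of $M$ circuits from $\calC_\varepsilon(n)$, then $M\ge2^{n^\delta-1}$. In particular, $\MAJ\circ\THR\circ\THR$ circuits for $\XA$ with middle fan-in at most $n^{3/2-\varepsilon}$ have top fan-in at least $2^{n^\delta-1}$.
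\item For every $k$, Theorems~\ref{thm:prg} and~\ref{thm:corr} hold for Top-$k$ votes with $m\le n^{3/2-\varepsilon}$ items, with $m2^{-n^\delta}$ in place of $2^{-n^\delta}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Barrier to larger exponents]
Suppose a polynomial-time generator with seed length below $n$ fools a class with error below $\frac12$. Its image is then a language in $\mathsf{NP}$ that the class cannot compute. Raising either exponent $3/2$ or $5/2$ in our generator would therefore give a $\THR\circ\THR$ lower bound for $\mathsf{NP}$ beyond any that we know of.
\end{remark}

\section{Technical Overview}

\subsection{High-Level Proof Intuition}

\paragraph{Step 1: Signed sums are enough.}
Correlation and fooling error are both linear in the function being tested. So the restricted circuit need not have a short description itself. It may be a signed sum of $n^{O(t)}$ functions that each have a description of $n^{1-\Omega(1)}$ bits. The XOR of $r\gg t\log n$ Andreev functions is hard enough to pay for this many terms. The generator pays with $O(t\log n)$ fresh seed bits per $D$ output bits, which is a saving when $D\gg t\log n$.

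\paragraph{Step 2: Count shattered sets.}
A set of $d$ gates is \emph{shattered} if it takes all $2^d$ values on the subcube. Many gates can survive together through a single accident, as the perturbed majorities do. Shattering is harder: the subcube must come close to the intersection of $d$ hyperplanes with independent normals. We show that this has probability at most $\theta^d$, where $\theta=O(D^2/\sqrt n)$. With $\lambda=1/(m\theta)$, the potential
\[
Z=\sum_{S\text{ shattered}}\lambda^{|S|}
\]
therefore has expectation at most $e$. It exceeds $2^t$ with probability at most $e\,2^{-t}$.

\paragraph{Step 3: Predict most gates.}
All but $2D/\lambda$ gates carry little of the weight in $Z$. Each of these light gates has a predicted value, and conditioning on the opposite value reduces $Z$ by a factor of $3/4$ or better. We replace the light gates by their predictions one at a time. Each replacement creates an error term supported where that prediction is wrong, and we expand the error terms recursively. The recursion ends after $O(t)$ levels.

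\paragraph{Step 4: Leave the upper gates alone.}
Each resulting term keeps only $2D/\lambda=O(mD^3/\sqrt n)$ wide gates. The other wide gates are constants, and an upper gate sees them only through one number. After we branch on a few variables, the narrow gates contribute only a polynomial of constant degree. Every term thus has a short description.

\subsection{Relationship to Earlier Techniques}\label{sec:lineage}

\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{The plan.} From Ding~\cite{Ding} we take the pairing of two steps. The first is a switching lemma with exponentially small failure probability that is indifferent to the function applied on top. The second is an encoding of the unswitched top part by its non-constant inputs and a short summary of its constant ones. Ding's lemma concerns conjunctions of small width and does not apply to halfspaces, so we prove a replacement. The saving of $\sqrt n$ per gate, and its use against Andreev's function, are due to Kane and Williams~\cite{KW}.

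\item \textbf{Anticoncentration.} Lemma~\ref{lem:LO} uses the Fourier method of Esseen~\cite{Esseen} and Hal\'asz~\cite{Halasz}. The new point is to sum over all bases of columns, each at its own scale. This removes every assumption on the weights.

\item \textbf{Prediction from shattered sets.} Inequality~\eqref{eq:split} is a weighted form of the induction in Pajor's lemma~\cite{Pajor}. Alon, Hanneke, Holzman and Moran~\cite{AHHM} used counts of shattered sets to predict coordinates. We add the split into heavy and light coordinates, and the signed expansion.

\item \textbf{Standard tools.} Branching on a few variables to handle narrow gates follows Lovett and Srinivasan~\cite{LS}. Reusing one string through an extractor is due to Nisan and Zuckerman~\cite{NZ}, and its combination with shrinkage is due to Impagliazzo, Meka and Zuckerman~\cite{IMZ}.
\end{enumerate}

\section{Compression-via-Restriction Framework}

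\subsection{Admissible Restrictions}

Split $\nu=Ds$ variables into $D$ blocks of size $s$. Let $R$ contain one position from each block, and let $x\in\pmo^\nu$. The restriction $\rho=(R,x)$ leaves the positions in $R$ alive and fixes the others according to $x$. We regard a restricted function as a function on $\pmo^D$.

\begin{definition}
A random restriction $(R,x)$ is \emph{admissible} if $R$ is uniform and, conditioned on any value of $R$, the string $x$ fools every intersection of at most $2D$ halfspaces with error $\nu^{-D}$.
\end{definition}

A uniform $x$ independent of $R$ is admissible. For every set $I$ of positions, $\Pr[I\subseteq R]\le s^{-|I|}$. Both main theorems follow from the next statement, which is proved in Section~\ref{sec:compress}.

\begin{proposition}[Compression into Signed Sums]\label{prop:compress}
Let $n$ be sufficiently large and $C\in\calC_\varepsilon(n)$. Let $2\le D\le n^\gamma$, and arrange $\nu=Ds\ge n/3$ of the inputs into $D$ blocks of size $s$. There is a family $\calS$ of functions $\pmo^D\to\{0,1\}$, closed under negating variables and with $\log|\calS|\le n^{1-\varepsilon/2}$, that has the following property.

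For every assignment to the inputs outside the blocks, every admissible $\rho$ and every integer $1\le t\le D$, with probability at least $1-4\cdot2^{-t}$ we can write
\[
C|_\rho=\sum_{i=1}^M\pm\sigma_i\qquad\text{with }\sigma_i\in\calS\text{ and }M\le n^{7t}.
\]
\end{proposition}

Note that $\calS$ is chosen before the assignment to the inputs outside the blocks.

\subsection{Random Tables Avoid Any Small Family}

\begin{lemma}\label{lem:tables}
Let $N=2^\ell\ge8$ and $\sigma:(\pmo^\ell)^r\to\{0,1\}$. For uniformly random tables $T_1,\dots,T_r$,
\[
\Pr_T\Big[\,\Big|\E_y\,\sigma(y)\prod_{b=1}^rT_b(y_b)\Big|>2^{-r/2}\Big]\le2^{-rN/8}.
\]
\end{lemma}

\begin{proof}
The inner expectation is a multilinear polynomial $f(T)$ of degree at most $r$. It has at most $N^r$ nonzero coefficients, each equal to $N^{-r}$, so $\|f\|_2\le N^{-r/2}$. Bonami's inequality \cite[Theorem~9.21]{OD} states that $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$. Taking $q=N/4$ gives $\|f\|_q\le2^{-r}$. By Markov's inequality, $\Pr[|f|>2^{-r/2}]\le2^{-rq/2}$.
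\end{proof}

\subsection{Sampling for a Small Family}

We use the extractors of Guruswami, Umans and Vadhan~\cite{GUV}. For all $a\ge2b$ and $\eta>0$, they give a map $\{0,1\}^a\times\{0,1\}^{O(\log(a/\eta))}\to\pmo^b$ computable in time $\mathrm{poly}(a,\log\frac1\eta)$. Its output is $\eta$-close to uniform whenever the first argument has min-entropy at least $2b$ and the second is uniform and independent. The next two lemmas are standard consequences; compare~\cite{NZ,KKLMO,HHTT}.

\begin{lemma}\label{lem:samp}
For integers $b,B\ge1$ and $\eta\in(0,\frac12)$ there is a polynomial-time map $\Samp(X,Y)\in\pmo^b$, with $|X|=B+2b+\lceil\log\frac2\eta\rceil$ and $|Y|=O(\log(Bb/\eta))$, that has the following property. For every family of at most $2^B$ Boolean functions on $\pmo^b$, all but an $\eta$ fraction of strings $X$ are \emph{good}: for uniform $Y$, the string $\Samp(X,Y)$ fools every member with error $\eta$.
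\end{lemma}

\begin{proof}
Take the extractor above and fix one function. Fewer than $2^{2b}$ strings $X$ overestimate its mean by more than $\eta$, since otherwise the uniform distribution on those strings would violate the extractor property. The same holds for underestimates. So fewer than $2^{B+2b+1}\le\eta2^{|X|}$ strings are bad for some member.
\end{proof}

\begin{lemma}\label{lem:polytope}
For large $n$ and $1\le D\le n$, there is a polynomial-time generator with seed length $O(D\sqrt n\log n)$ that fools intersections of at most $2D$ halfspaces on $\pmo^n$ with error $n^{-D}$.
\end{lemma}

\begin{proof}
Split the coordinates into at most $b=\lceil\sqrt n\rceil$ groups of size at most $b$. Fixing the variables outside one group affects only the constant term of a halfspace, so it leaves one of at most $2^b+1$ functions. Over all groups and all fixings, a given intersection thus leaves at most $2^B$ functions, where $B=2D(b+1)+b$.

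Fill group $i$ with (a prefix of) $\Samp(X,Y_i)$, using independent $Y_i$ and $\eta=n^{-D-1}$. For a fixed good $X$ the groups are independent. Replacing them by uniform strings one at a time costs at most $\eta$ per group. The total error is at most $(b+1)\eta\le n^{-D}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:prg} and~\ref{thm:corr}: Halfspace Switching}

\subsection{A Littlewood--Offord Inequality Summed over Bases}

Let $V$ be a real $d\times\nu$ matrix with columns $v_1,\dots,v_\nu$. Call a $d$-set $I\subseteq[\nu]$ a \emph{basis} if the submatrix $V_I$ is invertible. For a basis $I$ and uniform $x\in\pmo^\nu$, put
\[
Q_I=\sup_{z\in\R^d}\ \Pr\big[V_I^{-1}Vx\in z+[0,1]^d\big].
\]

\begin{lemma}\label{lem:LO}
For every $d\ge1$ and every $V$, we have $\sum_{I\text{ a basis}}Q_I\le(77d\sqrt\nu)^d$.
\end{lemma}

\begin{proof}
\emph{Levels.} Partition the indices of the nonzero columns into sets $B_1,B_2,\dots$ as follows. Among the columns not yet used, let $B_a$ index a basis of their span whose parallelepiped has the largest volume. Put $\lev(i)=a$ for $i\in B_a$.

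Let $a\le\lev(i)$. Then $v_i$ is a linear combination of the at most $d$ columns in $B_a$. Its coefficients lie in $[-1,1]$, since otherwise an exchange would increase the volume. Taking one column from each such $B_a$ gives the following property.
\begin{itemize}
\item[$(*)$] For every linear functional $f$, at least $\lev(i)$ indices $j$ satisfy $|f(v_j)|\ge|f(v_i)|/d$.
\end{itemize}
Each level occurs at most $d$ times, so
\begin{equation}\label{eq:levels}
\sum_{i:\,v_i\ne0}\lev(i)^{-1/2}\le\sum_{j=1}^\nu(j/d)^{-1/2}\le2\sqrt{d\nu}.
\end{equation}
We will prove that every basis $I$ satisfies
\begin{equation}\label{eq:QI}
Q_I\le\prod_{i\in I}\frac{14\,d^{3/2}}{\sqrt{\lev(i)}}.
\end{equation}
By \eqref{eq:levels} and $d!\ge(d/e)^d$, this gives
\[
\sum_IQ_I\le\frac{(14d^{3/2}\cdot2\sqrt{d\nu})^d}{d!}\le(28e\,d\sqrt\nu)^d\le(77d\sqrt\nu)^d .
\]

\emph{Fourier bound.} Fix $I$ and replace $V$ by $V_I^{-1}V$, keeping the same levels. Property $(*)$ is unaffected, and the columns in $I$ become the unit vectors $e_1,\dots,e_d$. Let $a_1\ge\dots\ge a_d$ be their levels in sorted order. The function
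\[
\prod_{p=1}^d\Big(\frac{\sin(y_p/2)}{y_p/2}\Big)^2=\int_{[-1,1]^d}\prod_{p=1}^d(1-|\xi_p|)\;e^{\mathrm i\ip\xi y}\,d\xi
\]
is nonnegative, and it is at least $2^{-d}$ on $[0,1]^d$. Take its expectation at $y=Vx-z$ and use $|\cos u|\le e^{-\frac12\sin^2u}$. This gives
\begin{equation}\label{eq:esseen}
Q_I\le2^d\int_{[-1,1]^d}\Gamma(\xi)^d\,d\xi,\qquad\text{where }
\Gamma(\xi)=\exp\Big(-\frac1{2d}\sum_{j=1}^\nu\sin^2\ip\xi{v_j}\Big).
\end{equation}

\emph{Replacing the factors.} For $q=1,\dots,d$ in turn, we replace one factor $\Gamma$ in \eqref{eq:esseen} by
\[
\Gamma_q(\xi)=\exp\Big(-\frac{a_q}{2d}\sin^2\ip\xi{u_q}\Big)
\]
for a suitable column $u_q$, without decreasing the integral. We also choose a new pivot coordinate $p_q\in[d]$, a vector $w_q$ and a scalar $\beta_q$ with $|\beta_q|\ge1/d$, such that
\begin{equation}\label{eq:pivot}
\begin{gathered}
\|w_q\|_\infty=w_q(p_q)=1,\qquad w_q(p_1)=\dots=w_q(p_{q-1})=0,\\
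u_q-\beta_qw_q\in\operatorname{span}(w_1,\dots,w_{q-1}).
\end{gathered}
\end{equation}

Suppose the first $q-1$ steps are done. For $v\in\R^d$, let $\bar v$ be the unique vector in $v+\operatorname{span}(w_1,\dots,w_{q-1})$ that vanishes at the pivots chosen so far. It exists by the triangular form in \eqref{eq:pivot}, and it depends linearly on $v$. At least $q$ of the unit vectors have level at least $a_q$, and only $q-1$ coordinates are pivots. So some $e_p$ with $p$ not a pivot has level at least $a_q$, and $\bar e_p=e_p$. Apply $(*)$ to this column and the functional $v\mapsto\bar v(p)$. We obtain a set $J$ of exactly $a_q$ indices with $\|\bar v_j\|_\infty\ge1/d$ for all $j\in J$.

Dropping the terms outside $J$ and applying the AM--GM inequality gives
\[
\Gamma(\xi)\le\frac1{a_q}\sum_{j\in J}\exp\Big(-\frac{a_q}{2d}\sin^2\ip\xi{v_j}\Big).
\]
All other factors of the integrand are positive. Hence for some $j\in J$, the choice $u_q=v_j$ does not decrease the integral. Let $p_q$ be a coordinate of $\bar u_q$ of largest absolute value, and put $\beta_q=\bar u_q(p_q)$ and $w_q=\bar u_q/\beta_q$. Then \eqref{eq:pivot} holds.

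\emph{Integration.} Substitute $\zeta_q=\ip\xi{w_q}$ for $q\in[d]$. By \eqref{eq:pivot}, this map has determinant $\pm1$ and sends $[-1,1]^d$ into $[-d,d]^d$. Moreover, $\ip\xi{u_q}=\beta_q\zeta_q+\phi_q$, where $\phi_q$ depends only on $\zeta_1,\dots,\zeta_{q-1}$.

For any $\phi$, any $a>0$ and any $|\beta|\ge1/d$, count periods and use $|\sin u|\ge2|u|/\pi$ on $[-\frac\pi2,\frac\pi2]$ to get
\[
\int_{-d}^d e^{-\frac a{2d}\sin^2(\beta\zeta+\phi)}\,d\zeta
\le\Big(\frac{2d}\pi+\frac1{|\beta|}\Big)\int_\R e^{-\frac{2au^2}{\pi^2d}}\,du
\le\Big(\frac2\pi+1\Big)d\cdot\pi^{3/2}\sqrt{\frac d{2a}}
\le\frac{7d^{3/2}}{\sqrt a}.
\]
Integrating over $\zeta_d,\zeta_{d-1},\dots,\zeta_1$, in that order, gives $\int\prod_q\Gamma_q\le\prod_q7d^{3/2}/\sqrt{a_q}$. Together with \eqref{eq:esseen}, this proves \eqref{eq:QI}.
\end{proof}

\subsection{Halfspaces Are Rarely Shattered}

From now on, let $\theta=1400D^2/\sqrt\nu$.

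\begin{lemma}[Shattering Bound]\label{lem:shatter}
Let $h_1,\dots,h_d$ be halfspaces on $\pmo^\nu$, and let $\rho=(R,x)$ be admissible. The probability that $(h_1,\dots,h_d)|_\rho$ takes all $2^d$ values is at most $\theta^d$.
\end{lemma}

\begin{proof}
We may assume $1\le d\le D$. Write the defining affine functions together as $x\mapsto Vx+b\in\R^d$, with no coordinate vanishing on the cube. Suppose all $2^d$ values occur. The image of the subcube then meets every open orthant, so its convex hull has $0$ in its interior. It follows that $V_R$ has rank $d$, and that some $z\in[-1,1]^R$ satisfies
\[
Vx+b=V_R(x_R-z),\qquad\text{where }\|x_R-z\|_1\le2D .
\]

Among the solutions of $V_Ru=Vx+b$ of least $\ell_1$-norm, take one of smallest support. The columns in its support are independent. Otherwise we could move $u$ along a linear dependence. The norm would be locally linear, and hence constant by minimality, until some coordinate vanished. Extend the support to a basis $I\subseteq R$. Then
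\begin{equation}\label{eq:ball}
\|V_I^{-1}(Vx+b)\|_1\le2D .
\end{equation}

The unit lattice cubes that meet the $\ell_1$-ball of radius $2D$ lie inside the $\ell_1$-ball of radius $3D$. There are therefore at most $(6D)^d/d!\le(17D/d)^d$ of them. The event that $V_I^{-1}(Vx+b)$ lies in a given cube is an intersection of $2d$ halfspaces. Conditioned on $R$, it has probability at most $Q_I+\nu^{-D}$. There are at most $\nu^D$ bases, so a union bound over \eqref{eq:ball} and Lemma~\ref{lem:LO} bound the probability of shattering by
\[
\Big(\frac D\nu\Big)^d\Big(\frac{17D}d\Big)^d\sum_I\big(Q_I+\nu^{-D}\big)
\le\Big(\frac{17D^2}{d\nu}\Big)^d(78d\sqrt\nu)^d\le\theta^d.\qedhere
\]
\end{proof}

\subsection{The Halfspace Switching Lemma}

A \emph{$K$-projection} is a map $\psi:\{0,1\}^m\to\{0,1\}^m$ that keeps at most $K$ coordinates and overwrites the others with constants.

\begin{definition}
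A \emph{$(K,g)$-expansion} of a set $F\subseteq\{0,1\}^m$ is a list of at most $(2m+1)^g$ triples $(\omega_i,A_i,\psi_i)$. Here $\omega_i\in\pmo$, $A_i$ is a conjunction of at most $g$ literals, and $\psi_i$ is a $K$-projection. We require that
\[
\Phi(z)=\sum_i\omega_i\,A_i(z)\,\Phi(\psi_i z)\qquad\text{for all $z\in F$ and all $\Phi:\{0,1\}^m\to\R$.}
\]
\end{definition}

The set $F$ \emph{shatters} $S\subseteq[m]$ if its members take all $2^{|S|}$ values on $S$. For $\lambda>0$, let $Z(F)=\sum_S\lambda^{|S|}$, where the sum is over the sets shattered by $F$. Thus $Z(\emptyset)=0$, and $Z(F)\ge1$ for nonempty $F$.

\begin{lemma}\label{lem:expand}
Let $g\ge0$ be an integer. If $|F|\le2^D$ and $Z(F)<(4/3)^{g+1}$, then $F$ has a $(2D/\lambda,\,g)$-expansion.
\end{lemma}

\begin{proof}
We use induction on $g$, and we may assume that $F$ is nonempty. Let $Z_j$ be the part of $Z(F)$ that comes from sets containing $j$. Call $j$ \emph{heavy} if $Z_j>\lambda Z(F)/2$, and \emph{light} otherwise. Shattered sets have size at most $D$, so $\sum_jZ_j\le D\,Z(F)$. Hence at most $2D/\lambda$ coordinates are heavy.

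Let $j$ be light, and split $F$ into $F^0$ and $F^1$ according to the value of $z_j$. A set $S$ shattered by either part omits $j$ and is shattered by $F$. If both parts shatter $S$, then $F$ also shatters $S\cup\{j\}$. Therefore
\begin{equation}\label{eq:split}
Z(F^0)+Z(F^1)\le Z(F)+Z_j/\lambda\le\tfrac32Z(F).
\end{equation}
So we can choose a bit $b_j$ such that $F_j=\{z\in F:z_j\ne b_j\}$ satisfies $Z(F_j)\le\frac34Z(F)<(4/3)^g$.

List the light coordinates as $j_1,\dots,j_q$. Let $\varphi_u$ overwrite $z_{j_1},\dots,z_{j_u}$ with $b_{j_1},\dots,b_{j_u}$, and let $\varphi_0$ be the identity. Since $\varphi_{u-1}z=\varphi_uz$ whenever $z_{j_u}=b_{j_u}$, telescoping gives
\begin{equation}\label{eq:telescope}
\Phi(z)=\Phi(\varphi_qz)+\sum_{u=1}^q\ind{z_{j_u}\ne b_{j_u}}\big(\Phi(\varphi_{u-1}z)-\Phi(\varphi_uz)\big).
\end{equation}
The map $\varphi_q$ is a $(2D/\lambda)$-projection.

If $g=0$, then each $F_j$ has $Z(F_j)<1$ and is empty. The sum in \eqref{eq:telescope} vanishes on $F$, and the first term is the required expansion.

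If $g\ge1$, note that on $F$ the $u$-th summand is supported on $F_{j_u}$. By induction, $F_{j_u}$ has a $(2D/\lambda,\,g-1)$-expansion. Apply it to the two functions $\Phi\circ\varphi_{u-1}$ and $\Phi\circ\varphi_u$. Each conjunction gains at most one literal. Each projection $\psi$ is replaced by $\varphi_{u-1}\circ\psi$ or $\varphi_u\circ\psi$, which keeps no more coordinates than $\psi$ does. The resulting list does not depend on $\Phi$, and its length is at most $1+2m(2m+1)^{g-1}\le(2m+1)^g$.
\end{proof}

\begin{lemma}[Halfspace Switching Lemma]\label{lem:switch}
Let $h=(h_1,\dots,h_m)$ be halfspaces on $\pmo^\nu$, let $\rho$ be admissible, and let $t\ge1$ be an integer. With probability at least $1-e\,2^{-t}$, the image of $h|_\rho$ has a $(K,3t)$-expansion, where $K=2800\,mD^3/\sqrt\nu$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Let $F$ be the image, so $|F|\le2^D$, and put $\lambda=1/(m\theta)$. By Lemma~\ref{lem:shatter},
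\[
\E\,Z(F)\le\sum_{S\subseteq[m]}(\lambda\theta)^{|S|}=(1+1/m)^m\le e .
\]
With probability at least $1-e\,2^{-t}$ we thus have $Z(F)\le2^t<(4/3)^{3t+1}$. Apply Lemma~\ref{lem:expand}, noting that $2D/\lambda=K$.
\end{proof}

\subsection{Encoding the Unswitched Gates}\label{sec:compress}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
Fix the inputs outside the blocks, and let $c=\lceil8/\varepsilon\rceil$.

\emph{Narrow gates.} Call a set of $c$ variables \emph{covered} if some narrow gate reads all of them. There are at most $n^3n^{(1-\varepsilon)c}$ covered sets. We have $n^{1-\varepsilon}/s\le3Dn^{-\varepsilon}\le n^{-\varepsilon/2}$. So the probability that $R$ contains $t$ pairwise disjoint covered sets is at most
\[
\big(n^3(n^{1-\varepsilon}/s)^c\big)^t\le n^{-t}\le2^{-t}.
\]
Suppose it does not, and let $U$ be the union of a maximal disjoint family of covered subsets of $R$. Then $|U|<ct$, and every narrow gate reads fewer than $c$ variables of $R\setminus U$.

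\emph{Wide gates.} Let $h(y)$ be the vector of values of the $m$ restricted wide gates at $y\in\pmo^D$. By Lemma~\ref{lem:switch}, except with probability $e\,2^{-t}$, the image of $h$ has a $(K,3t)$-expansion with $K\le5000\,n^{1-\varepsilon}D^3$. The two failure probabilities sum to less than $4\cdot2^{-t}$.

\emph{The signed sum.} Let $\Phi_y(z)$ be the output of $C$ when the wide gates are forced to $z$ and the narrow gates take their true values at $y$. The same expansion works for every $\Phi$, so we may apply it to $\Phi_y$ at $z=h(y)$. Splitting further by the value of $y_U$ gives
\begin{equation}\label{eq:terms}
C|_\rho(y)=\sum_i\sum_{\alpha\in\pmo^U}\omega_i\cdot A_i(h(y))\,\ind{y_U=\alpha}\,C_{i,\alpha}(y).
\end{equation}
The circuit $C_{i,\alpha}$ is obtained from $C|_\rho$ by two changes. The wide gates overwritten by $\psi_i$ become constants, and $\alpha$ is substituted for $y_U$ inside the narrow gates. The number of terms is at most $(2m+1)^{3t}2^{ct}\le n^{7t}$.

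\emph{Counting the possible terms.} Let $\calS$ consist of all functions $A_i(h(y))\ind{y_U=\alpha}C_{i,\alpha}(y)$ that can arise in \eqref{eq:terms}, over all outside assignments, all restrictions and all $t\le D$, together with their images under negations of variables. Given $C$, a member of $\calS$ is determined by the following data.
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item The sets $R$ and $U$, the assignment $\alpha$, and the negations. These take $O(D\log n)$ bits.

\item For each of the at most $K+3D$ wide gates that $\psi_i$ keeps or $A_i$ reads: its name, its role, and its restriction. Its weights on $R$ are known from $C$, and only its constant term can vary. So the restriction is one of at most $2^D+1$ functions. This takes $O(D+\log n)$ bits per gate.

\item For each upper gate, in order, the function that it computes in $C_{i,\alpha}$. Write its weighted input sum as $L(y)+P(y)$. The part $L$ comes from the kept wide gates and the earlier upper gates, so it is already determined. The part $P$ comes from constants and narrow gates. It lies in the space of multilinear polynomials of degree less than $c$, whose dimension is some $q\le D^c$.

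For a threshold gate, absorb the threshold into $P$. The function $\ind{L+P>0}$ is unchanged when $P$ is decreased by a small constant. It is therefore determined by an open cell of an arrangement of $2^D$ hyperplanes in $\R^q$, and there are at most $(2^D+1)^q$ such cells.

For a symmetric gate, $P$ takes values in $\{0,\dots,n^3\}$. It is determined by its values at the $q$ points with fewer than $c$ negative coordinates. This leaves at most $(n^3+1)^q$ choices.

In either case, $O(D^c(D+\log n))$ bits suffice.
\end{enumerate}
The total is $O(n^{1-\varepsilon}D^{c+1}\log n)$ bits. Since $c+1\le9/\varepsilon$, we have $D^{c+1}\le n^{9\gamma/\varepsilon}=n^{0.3\varepsilon}$. Hence $\log|\calS|\le n^{1-\varepsilon/2}$ for large $n$.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
First let $n$ be a power of two. Let $D$ be the largest power of two that is at most $n^\gamma$, and put $s=n/D$ and $t=\lceil n^{\gamma/2}\rceil\le D$. Index the inputs by pairs $(i,a)\in[D]\times\mathbb Z_s$, where $i$ is the block. Take $\Samp$ from Lemma~\ref{lem:samp} with $b=D$, $B=\lceil n^{1-\varepsilon/2}\rceil$ and $\eta=n^{-8t}$.

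\emph{Construction.} The seed supplies the following independent objects:
\begin{itemize}[itemsep=0pt]
\item a string $W\in\pmo^n$ from the generator of Lemma~\ref{lem:polytope};
\item uniform shifts $\pi_1,\dots,\pi_D\in\mathbb Z_s$;
\item uniform strings $X$ and $Y_0,\dots,Y_{s-1}$.
\end{itemize}
Put $y^a=\Samp(X,Y_a)\in\pmo^D$. The output at position $(i,\pi_i+a)$ is $W_{i,\pi_i+a}\cdot y^a_i$. The generator runs in polynomial time, and its seed length is
\[
O(D\sqrt n\log n)+O(B)+s\cdot O(t\log n)=O(n^{1-\gamma/2}\log n).
\]

\emph{Analysis.} Let $C\in\calC_\varepsilon(n)$, and let $\calS$ be given by Proposition~\ref{prop:compress} with $\nu=n$. At a cost of $\eta$ in the error, fix an $X$ that is good for $\calS$. The strings $y^a$ are now independent of each other and of $(W,\pi)$. We replace them by uniform strings one at a time. After the last replacement the output is uniform.

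Consider step $a$, and fix the other $s-1$ strings. Let $R=\{(i,\pi_i+a):i\in[D]\}$, and let $x$ be the output obtained by setting $y^a$ to the all-ones string. The set $R$ is uniform and determines $\pi$. Given $\pi$, the string $x$ is $W$ multiplied by a fixed sign vector. Halfspaces are closed under negating variables, so $\rho=(R,x)$ is admissible.

As a function of $y^a$, the circuit outputs $C|_\rho(x_R\cdot y^a)$. With probability at least $1-4\cdot2^{-t}$ over $(W,\pi)$, this function is a signed sum of at most $n^{7t}$ members of $\calS$. The string $\Samp(X,Y_a)$ fools each of them with error $\eta$. So the step changes the acceptance probability by at most $4\cdot2^{-t}+n^{-t}$. The total error is at most
\[
\eta+s\,(4\cdot2^{-t}+n^{-t})\le6n\,2^{-n^{\gamma/2}}.
\]

For general $n$, use the next power of two $n'<2n$ and discard the extra bits. This is valid because $\calC_\varepsilon(n)\subseteq\calC_\varepsilon(n')$. Since $\delta<\gamma/2$, the stated seed length and error follow for large $n$.
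\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Use the $D=r\ell$ address blocks of Definition~\ref{def:xa}. They contain $\nu$ variables, where $rN/2\le\nu\le rN$. Hence $\nu\ge n/3$ and $rN\ge n/2$. For large $N$ we also have $D\le n^\gamma$ and $r\ge n^{0.4\gamma}$. Let $\calS$ be given by Proposition~\ref{prop:compress}. Put $t=\lfloor r/(28\log n)\rfloor$, so that $1\le t\le D$ and $n^{7t}\le2^{r/4}$.

Call $T=(T_1,\dots,T_r)$ \emph{typical} if $|\E_y\,\sigma(y)\prod_bT_b(y_b)|\le2^{-r/2}$ for all $\sigma\in\calS$. The family $\calS$ does not depend on $T$. By Lemma~\ref{lem:tables}, the fraction of atypical $T$ is at most $|\calS|\,2^{-n/16}\le2^{-n/20}$.

Fix a typical $T$, and let $\rho$ be a uniform restriction of the address blocks. Completing $\rho$ with a uniform $y\in\pmo^D$ gives uniform address bits. Each block has exactly one alive variable, so $\XA|_{T,\rho}(y)$ equals $\prod_bT_b(y_b)$ up to negations of variables. Since $\calS$ is closed under such negations, every $\sigma\in\calS$ satisfies $|\E_y[\sigma\cdot\XA|_{T,\rho}]|\le2^{-r/2}$. Whenever the signed sum of Proposition~\ref{prop:compress} exists, it follows that
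\[
\big|\E_y[C|_{T,\rho}\cdot\XA|_{T,\rho}]\big|\le n^{7t}2^{-r/2}\le2^{-r/4}.
\]
Altogether $|\E[C\cdot\XA]|\le2^{-n/20}+4\cdot2^{-t}+2^{-r/4}$. Since $r\ge n^{0.4\gamma}$ and $\delta=0.3\gamma$, this is at most $2^{-n^\delta}$ for large $N$.
\end{proof}

\section{Discussion and Open Problems}

For depth-two threshold circuits, the best known exponents for worst-case hardness in $\mathsf P$, for exponentially small correlation and for polynomial-time generators now agree. Three questions remain open.

\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{Shorter seeds.} Our seed is only polynomially shorter than the output. For $m\ge n$ gates, the Kane--Williams bound suggests seed length $m^{2/3+o(1)}$ as a target.

\item \textbf{Fooling depth three.} Corollary~\ref{cor:main}(a) is a worst-case lower bound. We do not obtain a generator for $\MAJ\circ\THR\circ\THR$ circuits with superlinearly many middle gates.

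\item \textbf{A Top-$k$ lemma for halfspaces.} Ding's lemma does not depend on the length of the list, whereas $K$ in Lemma~\ref{lem:switch} is proportional to $m$. Suppose we only ask for the first $k$ satisfied halfspaces and allow a small approximation error. Can $m$ be replaced by $k\cdot\mathrm{poly}(t,\log m)$?
\end{enumerate}

\appendix
\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\emph{Part (a).} This is the discriminator argument of~\cite{HMPST}. Suppose $\XA=1$ exactly when $\sum_{i=1}^MC_i\ge a$, for some integer $a$. Then $\XA\cdot(\sum_iC_i-a+\frac12)\ge\frac12$ everywhere. Take expectations, and use $\E\,\XA=0$ and Theorem~\ref{thm:corr}. This gives $M2^{-n^\delta}\ge\frac12$. A middle gate of fan-in at most $n^{3/2-\varepsilon}$, together with the gates below it, is a circuit in $\calC_\varepsilon(n)$.

\emph{Part (b).} For $i\ne j$, let $h_{ij}$ indicate that item $i$ is ranked above item $j$. This is a halfspace, because the tie-breaking order is fixed. The vote equals
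\[
\sum_{j=1}^m\ind{\sum_{i\ne j}h_{ij}=k-1}\cdot\ind{c_j+\sum_{i\ne j}c_ih_{ij}\ge0}.
\]
Each summand has a circuit with $m-1$ wide gates and four upper threshold gates, so it lies in $\calC_\varepsilon(n)$. Both claims follow from the triangle inequality.\qed

\end{document}
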